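\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Learning Kernel Graphical Models with Hidden Nodes:\\
Exceptional Kernels and Polynomial Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pairwise graphical models whose edges share one Mercer kernel, and ask which edge weights can be imitated by unobserved nodes. In Gaussian and Ising models every weight can. For stationary kernels on continuous domains, we show that the law of two nodes determines the weight between them modulo a discrete subgroup of $\R$. The subgroup is trivial unless the kernel has a logarithmic singularity in the complex domain. It can be nontrivial, and on the circle we determine it exactly. For Mat\'ern kernels with spectral decay $|k|^{-a}$ on the $D$-dimensional torus, the minimax sample size for recovering edges of weight at least $\alpha$ among $p$ observed nodes is of order $\alpha^{-(4-D/a)}\ln p$. It is attained by thresholding an averaged kernel matrix. For the heat kernel on the circle, recovery is possible, but no power of $1/\alpha$ suffices. The number and the joint law of the hidden nodes are unrestricted; only the total weight at each observed node is bounded.
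\end{abstract}

\section{Introduction}

An undirected graphical model (UGM) describes a joint distribution by a graph whose missing edges are conditional independences. In Gaussian and Ising models, an edge acts through the product of two variables. To allow nonlinear interactions, \citet{YLZ} introduced semiparametric exponential family graphical models (Semi-EFGMs),
\begin{equation}\label{eq:semi}
\mathbb P(X;\theta)\propto\exp\Big\{\sum_s f(X_s)+\sum_{s<t}\theta_{st}\,\phi(X_s,X_t)\Big\},
\end{equation}
in which one known function $\phi$, typically a Mercer kernel, serves all edges. They estimate $\theta$ by penalized joint and node-conditional likelihood. Both methods require every node to be observed.

\subsection{Motivation}

In the classical models, an unobserved node can look exactly like an edge. For Ising spins,
\[
\sum_{z=\pm1}e^{bxz+bzy}\propto e^{\theta xy},\qquad \theta=\tfrac12\ln\cosh 2b,
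\]
which is the decoration identity \citep[see][]{Fisher}. For Gaussian variables the Schur complement has the same effect.

The freedom to choose $\phi$ changes the problem. An edge contributes the factor $e^{\theta\phi(x,y)}$, while a hidden neighbor contributes $\int e^{b\phi(x,z)+b\phi(z,y)}dz$. For the Laplace kernel $e^{-|x-y|}$, only the first has a kink on the diagonal. For the heat kernel both are entire functions, and no such feature separates them. Finally, for the Mercer kernel on the circle
\begin{equation}\label{eq:log}
\phi(x,y)=-\ln\big(1-2q\cos(x-y)+q^2\big)=\sum_{k\ne0}\frac{q^{|k|}}{|k|}e^{ik(x-y)},\qquad 0<q<1,
\end{equation}
we will see that hidden nodes can cancel an edge of weight $1$ exactly, but never an edge of weight $1/2$. We therefore ask: \emph{for a given kernel, which edge weights can hidden nodes imitate, and how many samples are needed when they can imitate none?}

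\subsection{Our Contribution}

We bound the total weight at each observed node by $\lambda$, and assume nothing else about the graph or the hidden nodes.

Our first result identifies the ambiguity. For every nonconstant stationary kernel there is an explicit group $\Gamma=\delta_0\Z$ such that the law of $(X_s,X_t)$ determines $\theta_{st}$ modulo $\Gamma$, even when the node terms are unknown (Theorem~\ref{th:id}). No smoothness beyond continuity is assumed, and the kernel may have infinite rank. On the circle, every element of $\Gamma$ can be imitated (Theorem~\ref{th:conv}), so the criterion is exact. We have $\Gamma=\Z$ for \eqref{eq:log}, and $\Gamma=\{0\}$ for heat, Mat\'ern and rational quadratic kernels.

Our second result shows that for rough kernels the cost of hidden nodes is only polynomial, and finds the exponent. For Mat\'ern kernels on the torus, order $\alpha^{-(4-D/a)}\ln p$ samples are sufficient and necessary to find the edges of weight at least $\alpha$ (Theorems~\ref{th:up} and~\ref{th:low}). The exponent lies between $3$ and $4$ in every dimension. It equals $7/2$ for the periodized Laplace kernel on the circle. For the heat kernel on the circle, no finite exponent is possible. These lower bounds hold even when the whole network is of the form \eqref{eq:semi}.

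\subsection{Related Work}

With all nodes observed, a bound on the weights at each node permits learning from $O(\ln p)$ samples; see \citet{VMLC} and \citet{KM} for discrete variables, and \citet{SSW} for continuous ones. With hidden nodes, \citet{CPW} recover a Gaussian graph by a sparse plus low-rank decomposition under incoherence conditions. \citet{TSC} develop a low-rank method for exponential families, and \citet{PS} obtain exact recovery and lower bounds in a robust Gaussian setting. \citet{AV} treat locally tree-like graphs with correlation decay, and \citet{BKMM} learn Markov blankets in ferromagnetic Ising models. All of these restrict the rank, geometry or signs of the hidden part. \citet{LYZ} show that in a functional exponential family, a path and a triangle can have the same law once coordinates are omitted.

The closest idea that we know comes from the theory of liquids. There the pair correlation is the product of the Boltzmann factor and a \emph{cavity function}, which stays continuous where the potential jumps \citep{HM}; see \citet{Hanke} for rigorous properties of this function. Proposition~\ref{pr:pair} is this factorization. The uniqueness theorem of \citet{Henderson} recovers a potential from the pair correlation, but it requires all pairs to interact alike. Our estimator \eqref{eq:hp} divides out a trial interaction, as in interaction screening \citep{VMLC}. Lemma~\ref{le:pure} uses standard series and parallel compositions, in the spirit of \citet{DC}.

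\subsection{Notation and Outline}

\noindent\textbf{Notation.}
\begin{itemize}
\item $\T=\R/2\pi\Z$. Integrals and convolutions on $\T^D$ use the uniform probability measure.
\item $\hat g(k)$: the Fourier coefficients of a function $g$ on $\T^D$. We write $\jb k=1+|k|$.
\item $S_y=\{z\in\mathbb C:|\im z|<y\}$.
\item $c,C$: positive constants that may change between lines. They may depend on the state space, the kernel and $\lambda$, but never on $n$, $p$ or the number of hidden nodes.
\end{itemize}

\noindent\textbf{Outline.} \S\ref{s:model} defines the model and \S\ref{s:est} two estimators. \S\ref{s:an} contains the theorems, and \S\ref{s:con} concludes. The lemmas are proved in Appendix~\ref{s:app}.

\section{Pairwise UGMs with Hidden Nodes}\label{s:model}

Let $\X$ be a compact metric space with a probability measure $dx$ of full support, and let $\phi$ be a continuous Mercer kernel on $\X$. Let $V=\{1,\dots,p\}$, $p\ge2$, be the observed nodes, and let $H$ be a finite set of hidden nodes. We consider the laws
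\begin{equation}\label{eq:model}
\mathbb P(dx)\propto\exp\Big\{\sum_{s\in V}f_s(x_s)+\sum_{\{s,t\}\not\subset H}\theta_{st}\,\phi(x_s,x_t)\Big\}\,dx_V\,Q(dx_H),
\end{equation}
where the second sum is over pairs of distinct nodes and $Q$ is any probability measure on $\X^H$. This includes \eqref{eq:semi} with any set of nodes hidden. The class $\M(\lambda)$ consists of the models with
\[
\|f_s\|_\infty\le\lambda,\qquad\sum_{t\in V\cup H,\ t\neq s}|\theta_{st}|\le\lambda\qquad\text{for all }s\in V.
\]
Its subclass $\M_0(\lambda)$ has $f_s=0$. For a stationary kernel, this is equivalent to the choice $f(x)=-\phi(x,x)$ of \citet{YLZ}. We observe $n$ independent copies $X^{(i)}$ of $X_V$. The targets are the weights $\theta_{st}$, $s,t\in V$, and their support $E$.

Let $\K_\lambda$ be the closed convex hull of $\{\pm\lambda\phi(\cdot,z):z\in\X\}$ in $C(\X)$. It is compact by the Arzel\`a--Ascoli theorem. For a probability measure $\nu$ on $\K_\lambda^2$, put
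\[
R_\nu(x,y)=\int e^{U(x)+W(y)}\,\nu(dU,dW).
\]

\begin{proposition}\label{pr:pair}
For a model in $\M(\lambda)$ and distinct $s,t\in V$, there is such a $\nu$ for which $(X_s,X_t)$ has density
\begin{equation}\label{eq:pair}
Z^{-1}\exp\{f_s(x)+f_t(y)+\theta_{st}\phi(x,y)\}\,R_\nu(x,y).
\end{equation}
Both $Z$ and $R_\nu$ lie between $c$ and $C$.
\end{proposition}
\begin{proof}
Let $\nu$ be the joint law of $U=\sum_{u\ne s,t}\theta_{su}\phi(\cdot,X_u)$ and $W=\sum_{u\ne s,t}\theta_{tu}\phi(\cdot,X_u)$ in the model with $s$ and $t$ deleted. The bounds follow from $|U|,|W|\le\lambda\|\phi\|_\infty$.
\end{proof}

All our negative results use one construction. Let $\X=\T^D$ and
\[
\phi(x,y)=\psi(x-y),\qquad\psi(r)=\sum_{k\in\Z^D}\mu_ke^{ik\cdot r},\qquad\mu_k=\mu_{-k}\ge0.
\]
For $b>0$, let $w_b(k)\ge0$ be the Fourier coefficients of $e^{b\psi}$, and put $\Psi_b=e^{b\psi}*e^{b\psi}$. Join observed nodes $1,2$ to hidden nodes $u,v$ respectively, each with weight $b$. Take zero node terms, and give $Q$ a density proportional to $h(x_u-x_v)$, where $h>0$. The observed density is then proportional to
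\begin{equation}\label{eq:gadget}
e^{\theta_{12}\psi(r)}\,(\Psi_b*h)(r),\qquad r=x_1-x_2.
\end{equation}

\section{Parameter Estimation}\label{s:est}

Both estimators compute $\hat\theta_{st}$ from the observations of $X_s$ and $X_t$ alone.

\subsection{Moment Matching Estimation}

Let $\Pi_\lambda$ be the set of parameters $\pi=(\theta_{st},\nu,f_s,f_t)$ of \eqref{eq:pair}, where $\nu$ is a probability measure on $\K_\lambda^2$ and $|\theta_{st}|,\|f_s\|_\infty,\|f_t\|_\infty\le\lambda$. Given continuous functions $G_1,\dots,G_J:\X^2\to[-1,1]$, take the first coordinate of
\begin{equation}\label{eq:mm}
\hat\pi\in\argmin_{\pi\in\Pi_\lambda}\ \max_{j\le J}\Big|\frac1n\sum_{i=1}^nG_j(X_s^{(i)},X_t^{(i)})-\E_\pi G_j\Big|.
\end{equation}
This estimator does not need to know the node terms.

\subsection{High-Pass Estimation}

On $\T^D$, with known node terms and all $\mu_k>0$, there is an explicit alternative. Let $K_N=\{k\in\Z^D:N<|k|_\infty\le2N\}$ and
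\[
g_N(r)=\frac{\sum_{k\in K_N}e^{ik\cdot r}}{\sum_{k\in K_N}\mu_k}.
\]
With $\Delta_i=X_s^{(i)}-X_t^{(i)}$, define
\begin{equation}\label{eq:hp}
F_{st}(\vartheta)=\frac1n\sum_{i=1}^ne^{-f_s(X_s^{(i)})-f_t(X_t^{(i)})-\vartheta\psi(\Delta_i)}g_N(\Delta_i),
\qquad\hat\theta_{st}\in\argmin_{|\vartheta|\le\lambda}|F_{st}(\vartheta)|.
\end{equation}
Thus we look for the weight whose removal cancels the high frequencies of the pair density. This is a one-dimensional search, and it involves no partition function.

\section{Statistical Analysis}\label{s:an}

\subsection{Analysis of the Moment Matching Estimator}

We need stationarity only along one curve.

\begin{assumption}\label{as:curve}
There are an open interval $I\ni0$, a continuous map $\gamma:I\to\X$, and a finite symmetric measure $\mu\ge0$ on $\R$, not concentrated at $0$, such that for $x,y\in I$ and $z\in\X$,
\[
\phi(\gamma(x),\gamma(y))=\psi(x-y):=\int e^{i\xi(x-y)}\mu(d\xi),\qquad
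\phi(\gamma(x),z)=\int e^{i\xi x}c_z(\xi)\,\mu(d\xi),
\]
with $|c_z|\le1$.
\end{assumption}

\begin{remark}
The assumption holds for every nonconstant stationary Mercer kernel on $\T^D$, and for every such kernel on $\R^D$ restricted to a box. Take a segment along which the kernel varies, apply Bochner's theorem, and condition the spectral measure on its component along the segment. On $\T$ we take $\gamma(x)=x$, so that the two meanings of $\psi$ agree.

It also holds on a unit sphere of positive dimension if $\phi$ is a nonconstant power series in $x^\top y$ with nonnegative coefficients. Indeed, on a great circle $\gamma(x)^\top z=b\cos(x-x_0)$ with $0\le b\le1$, and the powers of the cosine have nonnegative Fourier coefficients.
\end{remark}

Let $\rho=\sup\{y\ge0:\int e^{y|\xi|}d\mu<\infty\}$, so that $\psi$ is holomorphic in $S_\rho$. If $\rho=0$ or $\rho=\infty$, put $\Gamma=\{0\}$. Otherwise, let $\mathcal A$ consist of the functions $A$ that are holomorphic in the \emph{doubled} strip $S_{2\rho}$, are positive on $\R$, and satisfy $\sup_z(2\rho-|\im z|)^m|A(z)|<\infty$ for some $m$. Then put
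\begin{equation}\label{eq:Gamma}
\Gamma=\{\delta\in\R:\ e^{\delta\psi}=A/B\text{ on }\R\text{ for some }A,B\in\mathcal A\}.
\end{equation}
This is a group, because $\mathcal A$ is closed under products.

\begin{lemma}\label{le:pole}
Let $0<\rho<\infty$ and $\delta\ne0$. If $e^{\delta\psi}$ continues meromorphically to $S_{2\rho}$, then $e^{|\delta|\psi}$ has a pole of some order $m\ge1$ at $i\rho$, and
\[
|\delta|\,\psi(iy)=m\ln\frac1{\rho-y}+O(1)\qquad\text{as }y\uparrow\rho.
\]
Consequently, $\Gamma=\delta_0\Z$ for some $\delta_0\ge0$.
\end{lemma}

The next lemma is the main step. A path through other nodes uses the kernel twice, so a kernel that such paths can imitate must be more regular than was assumed. Iterating this gain leads from continuity to analyticity.

\begin{lemma}\label{le:rigid}
Let Assumption~\ref{as:curve} hold, and let $\nu,\nu'$ be probability measures on $\K_\Lambda^2$ for some $\Lambda>0$. If $e^{\delta\phi}R_\nu$ is a constant multiple of $R_{\nu'}$, then $\delta\in\Gamma$.
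\end{lemma}

The proofs are in Appendices~\ref{a:pole} and~\ref{a:rigid}.

\begin{theorem}\label{th:id}
Let Assumption~\ref{as:curve} hold and let $\lambda>0$.
\begin{enumerate}
\item[(a)] If two models in $\M(\lambda)$ give the same law to $(X_s,X_t)$, then $\theta_{st}-\theta'_{st}\in\Gamma$.
\item[(b)] Suppose that $\Gamma\cap[-2\lambda,2\lambda]=\{0\}$. For every $\varepsilon>0$ there are test functions $G_j$ and a constant $C_\varepsilon$ with the following property. For every model in $\M(\lambda)$ and $\eta\in(0,1)$, if $n\ge C_\varepsilon\ln(p/\eta)$, then \eqref{eq:mm} satisfies $\max_{s,t\in V}|\hat\theta_{st}-\theta_{st}|<\varepsilon$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) for any two parameters in $\Pi_\lambda$ with the same law. Write $\delta=\theta_{st}-\theta'_{st}$, $R=R_\nu$ and $R'=R_{\nu'}$. The continuous function $F=e^{\delta\phi}R/R'$ is almost everywhere a function of $x$ times a function of $y$. Hence $F(x,y)F(x',y')=F(x,y')F(x',y)$ almost everywhere, and so everywhere. Fixing $x'=y'=o$ gives
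\[
e^{\delta\phi(x,y)}\big[R(x,y)R'(x,o)R'(o,y)\big]\propto
\big[R'(x,y)R(x,o)R(o,y)e^{\delta\phi(x,o)+\delta\phi(o,y)}\big].
\]
Each bracket is a positive multiple of some $R_{\nu''}$ with $\nu''$ on $\K_{4\lambda}^2$. Lemma~\ref{le:rigid} gives $\delta\in\Gamma$.

For (b), give $\nu$ the weak topology, and give $e^{f_s},e^{f_t}$ the weak-$*$ topology of $L^\infty$. Then $\Pi_\lambda$ is compact. The map $\nu\mapsto R_\nu$ is continuous into $C(\X^2)$ by equicontinuity. Continuous functions on $\X^2$ are uniform limits of sums of products, so $\pi\mapsto\E_\pi G$ is continuous for every continuous $G$.

The pairs $(\pi,\pi')$ with $|\theta_{st}-\theta'_{st}|\ge\varepsilon$ form a compact set, and by (a) each pair is separated by some $G$. A finite subcover yields $G_1,\dots,G_J$ and $\varepsilon_0>0$ such that $\max_j|\E_\pi G_j-\E_{\pi'}G_j|\ge\varepsilon_0$ on this set. By Hoeffding's inequality, all the empirical moments are within $\varepsilon_0/3$ of their means with probability at least $1-Jp^2e^{-n\varepsilon_0^2/18}$. On this event, the moments of $\hat\pi$ are within $2\varepsilon_0/3$ of the true ones, which proves (b).
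\end{proof}

\begin{corollary}\label{co:ex}
Part (b) holds for every $\lambda$ for heat, Laplace, Mat\'ern and rational quadratic kernels on a box, and for heat and polynomial kernels on a sphere. For any kernel satisfying Assumption~\ref{as:curve}, it holds for all sufficiently small $\lambda$.
\end{corollary}
\begin{proof}
Heat and polynomial kernels have $\rho=\infty$. Laplace and Mat\'ern kernels have $\rho=0$. For $\psi(r)=(1+r^2)^{-\beta}$ with $\beta>0$, the growth of $\psi(iy)$ is not logarithmic. Thus $\Gamma=\{0\}$ in each case. The last claim holds because $\Gamma$ is discrete.
\end{proof}

\subsection{Analysis of the Exceptional Kernels}

On the circle, the ambiguity allowed by Theorem~\ref{th:id} does occur. The following lemma is proved in Appendix~\ref{a:deconv}.

\begin{lemma}\label{le:deconv}
Let $\X=\T$, let $\psi$ be nonconstant, and let $\delta\in\Gamma$. There are $b>0$ and positive, even, continuous functions $h_0,h_1$ such that $e^{\delta\psi}\,(\Psi_b*h_1)=\Psi_b*h_0$.
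\end{lemma}

\begin{theorem}\label{th:conv}
For a nonconstant stationary Mercer kernel on $\T$ and $\delta\in\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\lambda$, two models in $\M_0(\lambda)$ have the same observed law, one with $\theta_{12}=\delta$ and the other with $\theta_{12}=0$.
\item[(ii)] $\delta\in\Gamma$.
\end{enumerate}
In particular, $E$ is identifiable for every $\lambda$ if and only if $\Gamma=\{0\}$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:id}(a) shows that (i) implies (ii). For the converse, use the functions of Lemma~\ref{le:deconv} in \eqref{eq:gadget}, with $\lambda=b+|\delta|$.
\end{proof}

\begin{remark}
For \eqref{eq:log} we have $\rho=\ln(1/q)$ and $\psi(iy)=-\ln(\rho-y)+O(1)$, so $\Gamma\subset\Z$ by Lemma~\ref{le:pole}. The choice $A=1$, $B=1-2q\cos z+q^2$ gives $\Gamma=\Z$. Explicitly, let
\[
h(r)=1+q^2-2q\,\big(w_b(0)/w_b(1)\big)^2\cos r,
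\]
which is positive for large $b$. With $\theta_{12}=1$, the density \eqref{eq:gadget} is constant. The two observed nodes are adjacent and yet independent.
\end{remark}

\subsection{Analysis of the High-Pass Estimator}

The constant in Theorem~\ref{th:id}(b) comes from compactness. For rough kernels we obtain a rate.

\begin{assumption}\label{as:rough}
$\X=\T^D$, and $c\jb k^{-a}\le\mu_k\le C\jb k^{-a}$ for some $a>D$.
\end{assumption}

This holds for the periodic Mat\'ern kernels
\begin{equation}\label{eq:matern}
\mu_k=(\tau^2+|k|^2)^{-a/2},\qquad\tau>0,\quad a>D.
\end{equation}
The case $a=D+1$ is a multiple of the periodized Laplace kernel. At frequency $k$, an edge contributes order $\jb k^{-a}$, while the entire remaining network contributes at most order $\jb k^{-2a}$. The next two lemmas, proved in Appendices~\ref{a:bias} and~\ref{a:noise}, turn this into bounds on the bias and the noise.

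\begin{lemma}\label{le:bias}
Under Assumption~\ref{as:rough}, there is $N_0$ such that for every model in $\M(\lambda)$, all $N\ge N_0$ and all $|\vartheta|\le\lambda$,
\[
|\E F_{st}(\theta_{st})|\le CN^{-a},\qquad|\E F_{st}(\vartheta)|\ge c|\vartheta-\theta_{st}|-CN^{-a}.
\]
\end{lemma}

\begin{lemma}\label{le:noise}
Let Assumption~\ref{as:rough} hold. Let $\eta\in(0,1)$, $L=\ln(p/\eta)\le n$, and $N=\lceil(n/L)^{1/(4a-D)}\rceil$. For every model in $\M(\lambda)$, with probability at least $1-\eta$,
\[
\max_{s,t\in V}\ \sup_{|\vartheta|\le\lambda}|F_{st}(\vartheta)-\E F_{st}(\vartheta)|\le CN^{-a}.
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as:rough} hold, and choose $N$ as in Lemma~\ref{le:noise}. For every model in $\M(\lambda)$, with probability at least $1-\eta$, the estimator \eqref{eq:hp} satisfies
\[
\max_{s,t\in V}|\hat\theta_{st}-\theta_{st}|\le C\Big(\frac{\ln(p/\eta)}n\Big)^{a/(4a-D)}.
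\]
\end{theorem}
\begin{proof}
If $n<L$ or $N<N_0$, the trivial bound $2\lambda$ suffices. Otherwise, on the event of Lemma~\ref{le:noise}, the first bound of Lemma~\ref{le:bias} gives $|F_{st}(\hat\theta_{st})|\le|F_{st}(\theta_{st})|\le CN^{-a}$. The second bound then gives $|\hat\theta_{st}-\theta_{st}|\le CN^{-a}$.
\end{proof}

\begin{remark}
Finding $E$ needs no optimization. In $\M_0(\lambda)$, $F_{st}(0)$ is an entry of the averaged kernel matrix of the Mercer kernel $g_N(x-y)$. On the same event, its modulus is at most $CN^{-a}$ off $E$, and at least $c|\theta_{st}|-CN^{-a}$ on $E$. The relaxed estimator of \citet{YLZ} applies a log-determinant program to the averaged matrix of $\phi$. Here it is enough to threshold the averaged matrix of $g_N$.
\end{remark}

\subsection{Lower Bounds}

Consider the models in $\M_0(\lambda)$ with $|\theta_{st}|\ge\alpha$ on $E$. Let $n^*(\alpha,p)$ be the least $n$ for which some procedure recovers $E$ with worst-case error probability below $1/4$. The procedure may use all $p$ variables jointly. The following lemma is proved in Appendix~\ref{a:close}.

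\begin{lemma}\label{le:close}
Let $b=\lambda/2$. For all small $\alpha>0$, there are probability densities $q_0,q_1$ of the form \eqref{eq:gadget}, with $\theta_{12}=0$ and $\theta_{12}=\alpha$ respectively, such that:
\begin{enumerate}
\item[(a)] $\chi^2(q_1\|q_0)\le C\alpha^{4-D/a}$ for the kernel \eqref{eq:matern};
\item[(b)] $\chi^2(q_1\|q_0)\le C_m\alpha^{2m}$, for any fixed integer $m\ge1$, for the heat kernel on the unit circle, $\psi(r)=e^{\kappa(\cos r-1)}$ with $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:low}
Fix $\lambda>0$. For the Mat\'ern kernel \eqref{eq:matern}, all $p\ge2$ and all small $\alpha$,
\[
c\,\alpha^{-(4-D/a)}\ln p\ \le\ n^*(\alpha,p)\ \le\ C\,\alpha^{-(4-D/a)}\ln p.
\]
For the heat kernel on the circle and every $m\ge1$, we have $c_m\alpha^{-2m}\ln p\le n^*(\alpha,p)\le C_\alpha\ln p$ for all small $\alpha$.
\end{theorem}
\begin{proof}
For the upper bounds, threshold the estimates of Theorems~\ref{th:up} and~\ref{th:id}(b) at $\alpha/2$.

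For the lower bounds, form $M=\lfloor p/2\rfloor$ independent observed pairs, each with its own hidden nodes. Leave any remaining node isolated. Under the null hypothesis all pairs have density $q_0$. Under the alternative, one pair, chosen uniformly and fixed for all samples, has density $q_1$. Put $d=\chi^2(q_1\|q_0)$. The $M$ likelihood ratios are independent under the null, so the $\chi^2$ divergence between the two laws of the data is $((1+d)^n-1)/M$. If $nd\le\frac12\ln p$, this is at most $1$, since $\sqrt p\le1+M$. The total variation distance is then at most $1/2$. Every test of $E=\emptyset$ therefore errs with probability at least $1/4$ on one of the models. Now apply Lemma~\ref{le:close}.
\end{proof}

In particular, the rate in Theorem~\ref{th:up} is optimal for \eqref{eq:matern}. So far the lower bounds have used the freedom to choose $Q$. The last lemma, proved in Appendix~\ref{a:pure}, shows that this freedom is not needed. Let $\mathcal C$ be the smallest closed subspace of $C(\T^D)$ that is stable under products and convolutions and contains the real trigonometric polynomials whose coefficients depend only on $|k|$.

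\begin{lemma}\label{le:pure}
Suppose that $\mu_k$, $k\ne0$, is a positive and strictly decreasing function of $|k|$. For every positive $h\in\mathcal C$, there are finite models \eqref{eq:semi} with $f=0$ in which the density of two nodes $(X_u,X_v)$ converges uniformly to a multiple of $h(x_u-x_v)$.
\end{lemma}

\begin{corollary}
Theorem~\ref{th:low} remains true when the whole network is required to be of the form \eqref{eq:semi}. In that class, for the kernel \eqref{eq:log} and large $\lambda$, we have $n^*(1,p)=\infty$.
\end{corollary}
\begin{proof}
The three kernels satisfy the hypothesis of Lemma~\ref{le:pure}; for the heat kernel, $\mu_k=e^{-\kappa}I_{|k|}(\kappa)$ with $I_k$ the modified Bessel function. For $D=1$, the space $\mathcal C$ contains all even continuous functions, and hence every $h$ that we use. For $D>1$, membership is checked in Appendix~\ref{a:close}. Replace each hidden pair by the networks of Lemma~\ref{le:pure}. The weights at the observed nodes do not change, and for fixed $n$ and $p$ the laws of the data converge in total variation. The lower bounds on the worst-case error therefore persist.
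\end{proof}

\section{Conclusion}\label{s:con}

In a Semi-EFGM, the kernel decides whether hidden nodes can be mistaken for edges. For stationary kernels they can shift an edge weight only by an element of a discrete group, and this group is trivial for the usual kernels. Rough kernels allow recovery at a polynomial rate, which we have determined for the Mat\'ern family.

Several questions remain. The converse in Theorem~\ref{th:conv} is proved only on the circle, and the sharp rate only on the torus with known node terms. We have not found the exact rate for the heat kernel. Our lower bounds also allow large total weights at hidden nodes, and the Mat\'ern exponent may be smaller when those are bounded too.

\appendix
\section{Proofs of Lemmas}\label{s:app}

\subsection{Proof of Lemma~\ref{le:pole}}\label{a:pole}
\begin{proof}
Since $\psi(iy)=\int\cosh(\xi y)\,d\mu\ge0$, the meromorphic function $e^{|\delta|\psi}$ does not vanish at $i\rho$. If it had no pole there, its logarithm would continue $\psi$ analytically to $i\rho$. This is impossible, because the Laplace transform of a positive measure is singular at its finite abscissa of convergence \citep[Chapter II, Theorem 5b]{Widder}. The pole gives the stated asymptotics.

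If $\Gamma\ne\{0\}$, it follows that $\psi(iy)/\ln\frac1{\rho-y}$ has a limit $\ell>0$, and that $\ell\,\Gamma\subset\Z$. So $\Gamma$ is cyclic.
\end{proof}

\subsection{Proof of Lemma~\ref{le:rigid}}\label{a:rigid}
\begin{proof}
Let $\delta\ne0$. In this proof, constants may depend on $\delta$ and $\Lambda$. Restrict all functions to the curve, and write $U(x)$ for $U(\gamma(x))$. By Assumption~\ref{as:curve} and weak-$*$ compactness in $L^\infty(\mu)$, each $U\in\K_\Lambda$ has the form $\int e^{i\xi x}c_U(\xi)\,d\mu$ with $|c_U|\le\Lambda$. Subtract $U(0)$ from $U$ and $W(0)$ from $W$, and reweight $\nu$ and $\nu'$ in proportion to $e^{U(0)+W(0)}$. We may then assume that
\begin{equation}\label{eq:U}
U(x)=\int(e^{i\xi x}-1)\,c_U(\xi)\,\mu(d\xi),\qquad|c_U|\le\Lambda,
\end{equation}
and likewise for $W$. The resulting mixtures $R,R'$ equal $1$ at the origin, and
\begin{equation}\label{eq:key}
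\delta\big(\psi(x-y)-\psi(0)\big)=\ln R'(x,y)-\ln R(x,y),\qquad x,y\in I.
\end{equation}
Put $m_j=\int|\xi|^jd\mu>0$ and $M_j=m_j/j!$.

\smallskip\noindent\emph{Step 1: $m_2<\infty$.}
Let $\omega_j(x)=\int|e^{i\xi x}-1|^jd\mu$. Apply $F\mapsto F(x,x)-F(x,0)-F(0,x)$ to \eqref{eq:key}. The left side becomes $\delta\,\omega_2(x)$. On the right,
\[
R(x,x)-R(x,0)R(0,x)=\operatorname{Cov}_\nu(e^{U(x)},e^{W(x)})=O(\omega_1(x)^2)
\]
by \eqref{eq:U}, and $R$ is bounded away from zero. The same holds for $R'$. Splitting $\omega_1$ at $|\xi|=K$ and using the Cauchy--Schwarz inequality, we get
\[
\omega_2(x)\le C\omega_1(x)^2\le2CK^2\psi(0)^2x^2+2C\,\mu(|\xi|>K)\,\omega_2(x).
\]
For large $K$, the last term can be absorbed into the left side. Thus $\omega_2(x)=O(x^2)$, and Fatou's lemma gives $m_2<\infty$.

\smallskip\noindent\emph{Step 2: all moments are finite.}
Suppose that $m_j<\infty$. Then $U,W\in C^j$, with $l$-th derivatives bounded by $\Lambda m_l$ for $1\le l\le j$. So the right side of \eqref{eq:key} has continuous derivatives $\partial_x^l\partial_y^{l'}$ for all $l,l'\le j$. Hence $\psi$ has $2j$ derivatives near $0$. For a characteristic function this implies $m_{2j}<\infty$, and we can iterate.

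\smallskip\noindent\emph{Step 3: $\rho>0$.}
Define a decreasing sequence $r_j>0$ by
\begin{equation}\label{eq:rj}
\Lambda\sum_{l=1}^jM_l\,r_j^{\,l}=\tfrac14.
\end{equation}
Replace $U$ and $W$ by their Taylor polynomials of degree $j$. This does not change $\partial_x^j\partial_y^j\ln R(0,0)$. For complex $|x|,|y|\le r_j$, the new mixture is within $e^{1/2}-1$ of $1$. Its logarithm is therefore holomorphic and at most $2$ in modulus. The same applies to $R'$. Cauchy's estimate and \eqref{eq:key} give $|\delta|\,m_{2j}\le4\,(j!)^2r_j^{-2j}$, that is,
\[
M_{2j}\,r_j^{2j}\le\frac4{|\delta|}\binom{2j}j^{-1}\le C2^{-j}.
\]
The Cauchy--Schwarz inequality gives $M_{2j+1}^2\le2M_{2j}M_{2j+2}$. Since $r_j$ decreases, we obtain $M_l\,r_J^{\,l}\le C2^{-l/2}$ for all $2\le l\le J$. If $r_J\to0$, dominated convergence would give $\sum_{l=1}^JM_l\,r_J^{\,l}\to0$, contrary to \eqref{eq:rj}. So $r_\infty=\lim r_J>0$. By \eqref{eq:rj}, $\sum_lM_l\,r_\infty^{\,l}<\infty$, and hence $\rho\ge r_\infty$.

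\smallskip\noindent\emph{Step 4: the doubled strip.}
By \eqref{eq:U}, $U$ and $W$ extend to $S_\rho$, are real on $\R$, and are bounded in modulus by $2\Lambda\psi(i\im z)$. By Montel's theorem, the extensions depend continuously on $U$ and $W$. Thus $A(z)=R'(z/2,-z/2)$ and $B(z)=R(z/2,-z/2)$ are holomorphic in $S_{2\rho}$ and positive on $\R$. They satisfy $A(0)=B(0)=1$ and
\begin{equation}\label{eq:AB}
|A(z)|,\,|B(z)|\le\exp\{4\Lambda\psi(i\im z/2)\},\qquad
e^{\delta(\psi-\psi(0))}B=A\ \text{ in }S_\rho.
\end{equation}
If $\rho<\infty$, Lemma~\ref{le:pole} turns the bound in \eqref{eq:AB} into polynomial growth at the boundary. Then $A,B\in\mathcal A$, and $\delta\in\Gamma$.

\smallskip\noindent\emph{Step 5: $\rho=\infty$ is impossible.}
Suppose that $\rho=\infty$. By Jensen's formula, the mean of $\ln|A|$ on $|z|=r$ is nonnegative. The mean of $\big|\ln|A|\big|$ is therefore at most $8\Lambda\psi(ir/2)$, and the same holds for $B$. By \eqref{eq:AB}, the mean of $|\operatorname{Re}\psi-\psi(0)|$ is at most $C\psi(ir/2)$. Now $\psi(z)=\sum_j(-1)^jM_{2j}z^{2j}$. Taking Fourier coefficients on the circle gives
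\[
T(r):=\sup_{j\ge1}M_{2j}r^{2j}\le C\psi(ir/2)=C\sum_{j\ge0}4^{-j}M_{2j}r^{2j}.
\]
All $M_{2j}$ are positive, so $M_{2j}r^{2j}/T(r)\to0$ for each $j$ as $r\to\infty$. Dividing by $T(r)$ and using dominated convergence gives $1\le0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{le:deconv}}\label{a:deconv}
\begin{proof}
The case $\delta=0$ is trivial, so let $\delta\ne0$. If the support of $\mu$ generates $\ell\Z$, we can work with $\psi(r/\ell)$, which has the same $\Gamma$, and substitute $\ell r$ for $r$ at the end. So assume that $\ell=1$. Then $w_b(k)>0$ for all $k$ and all $b>0$, and $0$ is the only maximizer of $\psi$ on $\T$.

Take $A,B$ from \eqref{eq:Gamma}. Replace $A(z)$ by the even part of $\sum_{j\in\Z}e^{-(z+2\pi j)^2}A(z+2\pi j)$, and do the same for $B$. Both functions stay in $\mathcal A$, become even and periodic, and still satisfy $A=e^{\delta\psi}B$. Shifting the contour to distance $1/|k|$ from the boundary gives, for some $m$,
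\begin{equation}\label{eq:Ahat}
|\hat A(k)|+|\hat B(k)|\le C\jb k^me^{-2\rho|k|}.
\end{equation}

We next bound $w_b$ from below. The periodic function $e^{|\delta|\psi}$ is holomorphic in $S_\rho$ and meromorphic in $S_{2\rho}$. By Lemma~\ref{le:pole}, it has poles on $\im z=-\rho$. Let $x_1-i\rho,\dots,x_J-i\rho$ be those of the largest order $d\ge1$ in one period. The residue theorem gives, as $k\to+\infty$,
\[
w_{|\delta|}(k)=k^{d-1}e^{-\rho k}\Big(\sum_{j=1}^Jc_je^{-ikx_j}+o(1)\Big),\qquad c_j\ne0.
\]
The Vandermonde matrix of the numbers $e^{-ix_j}$ is invertible. So among any $J$ consecutive integers, there is one at which the sum has modulus at least $c$. Since $w_{|\delta|}$ is positive and even, it follows that
\[
w_{2|\delta|}(k)=(w_{|\delta|}*w_{|\delta|})(k)\ge ce^{-\rho|k|}\qquad\text{for all }k.
\]
Convolving $l$ copies gives $w_{2l|\delta|}(k)\ge c(l)\jb k^{l-1}e^{-\rho|k|}$ with $c(l)>0$. With \eqref{eq:Ahat}, this yields $b_0$ such that
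\[
\sum_k\frac{|\hat A(k)|+|\hat B(k)|}{w_{b_0}(k)^2}<\infty.
\]

Let $v_b(k)=w_b(k)/w_b(0)$. For $b>b_0$, we have $w_b(k)\ge w_{b_0}(k)w_{b-b_0}(0)$ and $w_b(0)\le e^{b_0\psi(0)}w_{b-b_0}(0)$. Hence $v_b(k)\ge e^{-b_0\psi(0)}w_{b_0}(k)$. Also $v_b(k)\to1$ as $b\to\infty$, because the density proportional to $e^{b\psi}$ concentrates at $0$. Define $\hat h_0=\hat A/v_b^2$ and $\hat h_1=\hat B/v_b^2$. By dominated convergence, $h_0\to A$ and $h_1\to B$ uniformly, so both are positive for large $b$. Finally, $\Psi_b*h_0=w_b(0)^2A$ and $\Psi_b*h_1=w_b(0)^2B$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:bias}}\label{a:bias}
\begin{proof}
Let $\|g\|=\sup_k\jb k^a|\hat g(k)|$. Since $a>D$, we have $\sum_j\jb j^{-a}\jb{k-j}^{-a}\le C\jb k^{-a}$, and so $\|gh\|\le C\|g\|\|h\|$. Put
\[
T_N(g)=\int g\,g_N=\frac{\sum_{k\in K_N}\hat g(k)}{\sum_{k\in K_N}\mu_k}.
\]
The denominator is of order $N^{D-a}$, and $T_N(\psi)=1$. We claim that, for $N\ge4$,
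\begin{equation}\label{eq:der}
|T_N(gh)-T_N(g)h(0)-g(0)T_N(h)|\le\epsilon_N\|g\|\|h\|,\qquad\epsilon_N=C\big(N^{-1/2}+N^{(D-a)/2}\big).
\end{equation}
Take $\|g\|=\|h\|=1$, and split $\sum_{j+l\in K_N}\hat g(j)\hat h(l)$ into three disjoint parts. In the first, $|l|_\infty\le\sqrt N$. The sets $K_N-l$ and $K_N$ then differ by $O(N^{D-1/2})$ points, at which $\hat g=O(N^{-a})$. Moreover, $\sum_{|l|_\infty\le\sqrt N}\hat h(l)=h(0)+O(N^{(D-a)/2})$. After normalization, this part is $T_N(g)h(0)+O(\epsilon_N)$. The second part, $|j|_\infty\le\sqrt N$, is symmetric. In the third, both indices exceed $\sqrt N$ and one exceeds $N/2$, so the sum is $O(N^{D-a}N^{(D-a)/2})$. This proves \eqref{eq:der}.

By Proposition~\ref{pr:pair},
\[
\E F_{st}(\vartheta)=T_N(e^{\delta\psi}R),\qquad\delta=\theta_{st}-\vartheta,\quad R(r)=Z^{-1}\int R_\nu(y+r,y)\,dy\ge c.
\]
Every $U\in\K_\lambda$ has $|\hat U(k)|\le\lambda\mu_k$, and hence $\|e^U\|\le C$. Therefore
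\[
|\hat R(k)|=Z^{-1}\Big|\int\widehat{e^U}(k)\,\widehat{e^W}(-k)\,d\nu\Big|\le C\jb k^{-2a},\qquad|T_N(R)|\le CN^{-a}.
\]
This is the first assertion. Induction with \eqref{eq:der} gives, for $j\ge1$,
\[
\big|T_N(\psi^jR)-j\psi(0)^{j-1}R(0)-\psi(0)^jT_N(R)\big|\le C^j\epsilon_N.
\]
Multiplying by $\delta^j/j!$ and summing, we obtain
\[
T_N(e^{\delta\psi}R)=e^{\delta\psi(0)}\big(\delta R(0)+T_N(R)\big)+O(|\delta|\epsilon_N),\qquad|\delta|\le2\lambda.
\]
The second assertion follows once $\epsilon_N$ is small.
\end{proof}

\subsection{Proof of Lemma~\ref{le:noise}}\label{a:noise}
\begin{proof}
We have $\|g_N\|_\infty\le CN^a$ and, by Parseval's identity, $\int g_N^2\le CN^{2a-D}$. The density \eqref{eq:pair} is bounded, and $|\psi|\le\psi(0)$. So for each $j\ge0$, the variable
\[
e^{-f_s(X_s)-f_t(X_t)}\big(\psi(X_s-X_t)/\psi(0)\big)^jg_N(X_s-X_t)
\]
is bounded by $CN^a$ and has variance at most $CN^{2a-D}$. Let $x_j=2L+j+2\le C(j+1)L$. By Bernstein's inequality, with probability at least $1-2e^{-x_j}$, its sample mean deviates from its expectation by at most
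\[
C\big(N^{a-D/2}\sqrt{x_j/n}+N^ax_j/n\big)\le C(j+1)N^{-a}.
\]
Here we used $L/n\le CN^{D-4a}$ and $a>D$. The failure probabilities, summed over all $j$ and all pairs, total at most $\eta$. Expanding $e^{-\vartheta\psi}$ bounds the supremum in the lemma by $CN^{-a}\sum_j(j+1)(\lambda\psi(0))^j/j!$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:close}}\label{a:close}
\begin{proof}
(a) We let the hidden nodes imitate the edge at all frequencies up to $N\asymp\alpha^{-1/a}$. The difficulty is to keep their density positive, which requires a pointwise bound.

For a sequence $u$ on $\Z^D$, let
\[
[u]_\ell=\sup_k\ \max_{|\beta|\le D+1}\ \jb k^{|\beta|-\ell}\,|\nabla^\beta u(k)|,
\]
where $\nabla^\beta$ is the forward difference with multi-index $\beta$. Fix a smooth radial function $\zeta:\R^D\to[0,1]$ that equals $1$ on $|x|\le1$ and $0$ on $|x|\ge2$. Differentiation shows that $[\mu]_{-a}<\infty$, and that $[\zeta(\cdot/N)]_0$ and $[e^{-|\cdot|/N}]_0$ are bounded uniformly in $N\ge1/4$. We use three standard facts about these norms.
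\begin{enumerate}
\item[(F1)] $[uv]_{\ell+\ell'}\le C[u]_\ell[v]_{\ell'}$. If $[u]_\ell<\infty$ and $u\ge c\jb k^\ell$, then $[1/u]_{-\ell}<\infty$.
\item[(F2)] $[u*v]_{-a}\le C[u]_{-a}[v]_{-a}$.
\item[(F3)] If $N\ge1$ and $u$ vanishes for $|k|>2N$, then for $r\in[-\pi,\pi]^D$,
\[
\Big|\sum_ku(k)e^{ik\cdot r}\Big|\le C[u]_a\,N^{a+D}(1+N|r|)^{-D-1}.
\]
\end{enumerate}
Fact (F1) follows from the Leibniz rule for differences. For (F2), fix $k$ and write $u=u_0+u_1$ with $u_0(j)=\zeta(4j/\jb k)u(j)$. Then $\nabla^\beta(u*v)=u_0*\nabla^\beta v+(\nabla^\beta u_1)*v$. At $k$, each differenced factor contributes only at indices $j$ with $\jb j\ge c\jb k$, and the other factor is summable. This gives (F2). For (F3), the direct bound is $C[u]_aN^{a+D}$. Summing by parts $D+1$ times in the direction of the largest coordinate of $r$ gives the second bound
\[
C[u]_a|r|^{-D-1}\sum_{|k|\le CN}\jb k^{a-D-1}\le C[u]_a|r|^{-D-1}N^{a-1},
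\]
because $a>1$. The two bounds together give (F3).

Let $P_N(r)=\sum_ke^{-|k|/N}e^{ik\cdot r}$. By Poisson summation, this is the periodized Poisson kernel of $\R^D$. Thus $\int P_N=1$ and
\begin{equation}\label{eq:poisson}
P_N(r)\ge cN^D(1+N|r|)^{-D-1},\qquad r\in[-\pi,\pi]^D.
\end{equation}
The exponential series and (F2) give $[w_b]_{-a}<\infty$ and $w_b\ge b\mu$. Define $R$, $g$ and a real trigonometric polynomial $\sigma$ by
\[
R=\Psi_b*P_N,\qquad g=(e^{\alpha\psi}-1)R,\qquad\hat\sigma(k)=\zeta(k/N)\,\hat g(k)/w_b(k)^2.
\]
By (F1) and (F2), uniformly in $N\ge1$ and $\alpha\le b$, we have $[\hat R]_{-a}\le C$, $[\hat g]_{-a}\le C\alpha$ and $[\hat\sigma]_a\le C\alpha$. Then (F3) and \eqref{eq:poisson} give $|\sigma|\le C_1\alpha N^aP_N$. Choose $N=(2C_1\alpha)^{-1/a}$, which is at least $1$ for small $\alpha$. Then $|\sigma|\le P_N/2$.

Take $h=P_N$ for $q_1$, and $h=P_N+\sigma$ for $q_0$. The unnormalized densities are $R+g$ and $R+\Psi_b*\sigma$. Both lie between $c$ and $C$. Their difference has Fourier coefficients $(1-\zeta(k/N))\hat g(k)$, so they have the same integral, and
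\[
\chi^2(q_1\|q_0)\le C\sum_{|k|>N}|\hat g(k)|^2\le C\alpha^2N^{D-2a}\le C\alpha^{4-D/a}.
\]

Both choices of $h$ belong to $\mathcal C$. Indeed, $\psi$ and $P_N$ do, and therefore so do $e^{b\psi}$, $R$ and $g$. On the finite support of $\zeta(\cdot/N)$, the sequence $w_b^{-2}$ agrees with a polynomial in $w_b$. Hence $\sigma$ is a linear combination of convolutions of elements of $\mathcal C$.

\smallskip
(b) For $j\ge1$ and $k\ge0$, we have $\widehat{\psi^j}(k)=e^{-j\kappa}I_k(j\kappa)$, and
\[
(x/2)^k/k!\le I_k(x)\le e^x(x/2)^k/k!\qquad(x>0).
\]
For fixed $j$, this gives $\widehat{\psi^j}(k)\le k^{-k+o(k)}$. The single term $j=\lceil k^{3/4}\rceil$ of the series $w_b=\sum_jb^j\widehat{\psi^j}/j!$ gives $w_b(k)\ge k^{-k/4-o(k)}$. So $\widehat{\psi^j}/w_b^2$ is summable. Hence $\psi^j=\Psi_b*h_j$ with $h_j$ even and continuous. For $j=0$, the same holds with $h_0$ a positive constant.

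Take $h=h_0$ for $q_1$. For $q_0$, take $h=\sum_{j<m}\alpha^jh_j/j!$, which is positive for small $\alpha$. The unnormalized densities are $e^{\alpha\psi}$ and $\sum_{j<m}(\alpha\psi)^j/j!$. They are close to $1$ and differ uniformly by $O(\alpha^m)$, which proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{le:pure}}\label{a:pure}
\begin{proof}
In a finite model \eqref{eq:semi} with $f=0$, the log-density of two marked nodes is a function of $x_u-x_v$. Let $\mathcal L$ be the uniform closure of these functions, with arbitrary constants added. Joining networks in parallel and in series shows that
\[
g,h\in\mathcal L\quad\Longrightarrow\quad g+h\in\mathcal L\ \text{ and }\ \ln(e^g*e^h)\in\mathcal L.
\]
Thus $\mathcal L_0=\{g:\R g\subset\mathcal L\}$ is a closed subspace, and it contains $1$ and $\psi$. For $g,h\in\mathcal L_0$ and $t\in\R$,
\[
m\ln\frac{e^{tg/m}*e^h}{\int e^h}\ \longrightarrow\ t\,\frac{g*e^h}{\int e^h}\qquad\text{uniformly as }m\to\infty.
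\]
So $g*e^h\in\mathcal L_0$. Replacing $h$ by $\epsilon h$ and differentiating once and twice at $\epsilon=0$ gives $g*h\in\mathcal L_0$ and $g*h^2\in\mathcal L_0$.

Divide $\psi-\mu_0$ by its largest Fourier coefficient. The convolution powers of the result converge uniformly to $\sum_{|k|=1}e^{ik\cdot r}$. Subtract this term and repeat. Since $\mu_k$ is positive and strictly decreasing in $|k|$, we obtain $\sum_{|k|=\ell}e^{ik\cdot r}\in\mathcal L_0$ for every $\ell$. In particular, $\mathcal L_0$ contains the kernels $P_N$ of Appendix~\ref{a:close}, which form an approximate identity. Hence $h^2=\lim_NP_N*h^2\in\mathcal L_0$, and $\mathcal L_0$ is closed under products.

We conclude that $\mathcal C\subset\mathcal L_0$. For positive $h\in\mathcal C$, the Weierstrass theorem gives $\ln h\in\mathcal C\subset\mathcal L$, which is the claim.
\end{proof}

\end{document}
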